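# On Synthesis of Metric Interval Temporal Logic with Few Timed Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive learning for Metric Interval Temporal Logic (MITL) can be reduced to untimed learning by turning timed subformulae into fresh propositions. Ho, Krishna and Madnani proved such a reduction complete for MITL with past and Pnueli modalities, without comparing the number of timed modalities it produces with the number needed. We prove a quantitative completeness theorem. The *weight* of a formula counts its distinct timed subformulae, a Pnueli modality being charged its arity. Suppose that a sample of $N$ finite timed words with rational delays has a separating formula of weight $k$. We find, in deterministic polynomial time, a separating formula of MITL with past, without Pnueli modalities, of weight $O(k\log N)$. Its untimed part has polynomial size when subformulae are shared, but is not minimised. Unless $\mathrm P=\mathrm{NP}$, the logarithmic factor is optimal up to a constant, already for $k=1$. Without templates, the earlier framework can miss the optimal weight by a factor of $N-1$.

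## I. Introduction

In specification mining, one receives positive traces $\Omega^+$ and negative traces $\Omega^-$ and looks for a formula that holds on the former and fails on the latter. For real-time systems, a natural target is MITL [2]. Here the learner must discover the timing constraints as well as the logical structure around them.

Ho, Krishna and Madnani [1] separate these two tasks. They synthesise timed formulae, called *features*, and record their truth values in the traces as new propositions. Once positive and negative traces differ as untimed words, a learner for Linear Temporal Logic (LTL) finishes the job. Their main result [1, Theorem 10] is that this succeeds whenever the sample is separable in MITPPL, the extension of MITL by past and Pnueli modalities.

Two phases of their framework aim to keep the number of features small. Both, however, optimise only over the features that the framework itself generates. This leaves open whether an efficient learner can compete with *every* formula of the logic.

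**From pivots to probes.** The features of [1] are derived from *pivots*: pairs of positions whose distance crosses an integer from one trace to another. One modality with a well-chosen argument can examine many pivots at once. We model this by a *probe*, which consists of a direction, an interval and a set of target positions. However its modalities are nested, a formula of weight $k$ can be evaluated with at most $2k$ adaptively chosen probes.

**From probes to features.** There are exponentially many target sets, and adding a target can destroy a distinction, so a greedy learner cannot simply pick the best probe. Our main technical step approximates the best target set within a constant factor, by comparing all traces with a family of *majority windows*.

**Contributions.** All results concern finite timed words with rational delays, in the pointwise semantics. Let $N$ be the number of traces, $\ell$ their maximum length, and $\mathrm{opt}$ the least weight of a separating MITPPL formula.

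1. **Quantitative completeness (Theorem 7).** In polynomial time we compute a separating formula of MITL with past whose weight is at most $\min\{N-1,\ 208\,\mathrm{opt}\ln N\}$. No templates or Pnueli modalities are used.
2. **A matching lower bound (Theorem 8).** Unless $\mathrm P=\mathrm{NP}$, weight $1+\frac13\ln N$ cannot be guaranteed in polynomial time, even when $\mathrm{opt}\le 1$.
3. **Limits of one-sided intervals (Proposition 9).** A learner that uses only intervals $[0,c]$ and $[0,c)$, as [1] does without templates, needs weight $N-1$ on some samples with $\mathrm{opt}=1$.
4. **Fast completeness (Proposition 10).** If weight $N-1$ is acceptable, a future-only, Pnueli-free separator can be found with $O(N^2+N\ell(\log\ell+|\mathsf{AP}|))$ arithmetic operations. The bound in [1, Proposition 12] is $O((N+2^{a})N^4\ell^4)$, where $a$ counts both propositions and features.

**Outline.** Section II gives an example and Section III fixes notation. Section IV describes the learner, which Section V analyses. Sections VI and VII cover related work and open questions.

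## II. Motivating Example

**Setup.** Fix $m\ge1$. All traces have $2m$ events, and the $i$th event carries the letter $\{p_i\}$. The only positive trace $\omega_0$ has timestamps
$$t_i=2i+\frac{i}{m+1},\qquad t_{m+i}=t_i+2m\qquad(1\le i\le m).$$
Think of event $i$ as a request and of event $m+i$ as its response. For $1\le e\le m$, the negative trace $\omega_e$ is obtained by moving event $m+e$ earlier by $1/(2m+2)$. Thus $N=m+1$, and all traces have the same untimed projection.

**One-sided features.** The feature $\mathbf F_{[0,2m)}\,p_{m+e}$, of the kind generated in [1], distinguishes $\omega_e$ from $\omega_0$ at position $e$. This gives a solution with $m$ features. Proposition 9 shows that no nesting of one-sided modalities achieves a smaller weight.

**A single feature.** The formula
$$\bigwedge_{i=1}^{m}\mathbf X^{i-1}\,\mathbf F_{[2m,2m+1]}\,\mathbf{true}$$
has only one timed subformula, and it holds on $\omega_0$. Its $e$th conjunct fails on $\omega_e$, because event $m+e$ comes too early and all subsequent events come too late. A learner that competes with the optimum has to find such shared uses of one modality.

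## III. Preliminaries

**Timed words.** Let $\mathsf{AP}$ be a finite set of propositions. A *trace* is a non-empty sequence $\omega=(d_1,\sigma_1)\cdots(d_n,\sigma_n)$ with rational delays $d_i\ge0$ and letters $\sigma_i\subseteq\mathsf{AP}$. Its timestamps are $t_i=d_1+\dots+d_i$, and its *untimed projection* is $\sigma_1\cdots\sigma_n$. We write $[n]=\{1,\dots,n\}$. A *segment* is a possibly empty set of consecutive positions. Numbers are encoded in binary.

**MITL with past and Pnueli modalities.** A non-empty interval with endpoints in $\mathbb N\cup\{\infty\}$ is *admissible* unless it is $[c,c]$ with $c\ge1$. It is *one-sided* if it contains $0$. MITPPL formulae are built from $\mathbf{true}$ and propositions using Boolean connectives and the following modalities, where $I$ is admissible and $J$ is bounded and one-sided.

- $\varphi_1\mathbf U_I\varphi_2$ holds at $i$ if there is $j>i$ such that $t_j-t_i\in I$, $\varphi_2$ holds at $j$, and $\varphi_1$ holds at all positions strictly between $i$ and $j$.
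- $\mathbf{Pn}_J(\varphi_1,\dots,\varphi_m)$ holds at $i$ if there are $i<j_1<\dots<j_m$ such that $t_{j_m}-t_i\in J$ and each $\varphi_r$ holds at $j_r$.
- $\mathbf S_I$ and $\overleftarrow{\mathbf{Pn}}_J$ are their mirror images in the past.

*MITL with past* is the fragment without Pnueli modalities. We omit the subscript $[0,\infty)$ and put
$$\mathbf F_I\varphi=\mathbf{true}\,\mathbf U_I\varphi,\quad \overleftarrow{\mathbf F}_I\varphi=\mathbf{true}\,\mathbf S_I\varphi,\quad \mathbf X\varphi=\mathbf{false}\,\mathbf U\varphi,\quad \mathbf Y\varphi=\mathbf{false}\,\mathbf S\varphi .$$
A trace satisfies a formula if the formula holds at position $1$. Formulae are represented with equal subformulae shared, as layered features are.

**Definition 1 (Weight).** A subformula is *timed* if its outermost operator is a Pnueli modality, or is $\mathbf U_I$ or $\mathbf S_I$ with $I\ne[0,\infty)$. It costs its arity in the first case and $1$ in the second. The *weight* of a formula is the total cost of its distinct timed subformulae.

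*Remark 1 (Conventions).* The reflexive until of [1] is $\varphi_1\wedge(\varphi_1\mathbf U_I\varphi_2)$, with the extra disjunct $\varphi_2$ when $0\in I$. Since is symmetric, and $\mathbf X_I\varphi$ is $\mathbf{false}\,\mathbf U_I\varphi$. So the formulae of [1] translate into ours without extra weight. Remark 2 treats the other direction.

We admit $[0,0]$ only for convenience. With $z=\mathbf X\mathbf{true}\wedge\neg(\mathbf{false}\,\mathbf U_{(0,\infty)}\mathbf{true})$, the formula $\mathbf F_{[0,0]}\psi$ is equivalent to $z\wedge(z\,\mathbf U\psi)$, and similarly in the past. This removes $[0,0]$ from our outputs without increasing their weight.

**Passive learning.** A *sample* is a pair $(\Omega^+,\Omega^-)$ of disjoint, non-empty, finite sets of traces, and $N=|\Omega^+|+|\Omega^-|$. A formula *separates* it if it holds on all of $\Omega^+$ and on none of $\Omega^-$. The sample is *separable* if some MITPPL formula separates it, and $\mathrm{opt}$ is then the least weight of such a formula.

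**Two results on approximation.** We use the following.

**Fact A** (Chekuri and Quanrud [3, Theorem 1.5 and Remark 1.2]). *Let $g$ be a non-negative monotone submodular function on the subsets of a finite family of real intervals, with $g(\emptyset)=0$, given by a value oracle. A deterministic polynomial-time algorithm finds a pairwise disjoint subfamily whose value is at least $1/4$ of the maximum over all pairwise disjoint subfamilies.*

**Fact B** (Dinur and Steurer [4]). *For every $\varepsilon>0$, it is NP-hard to approximate minimum set cover over a universe of size $n$ within a factor $(1-\varepsilon)\ln n$.*

## IV. The Synthesis Framework

The learner first lists polynomially many intervals (Phase 1). It then repeatedly selects target positions for each of them (Phase 2) and injects the best resulting feature (Phase 3). We begin by describing what one modality can observe.

**Definition 2 (Probe).** A *type* is a pair $\tau=(\triangledown,I)$ with $\triangledown\in\{\mathbf F,\overleftarrow{\mathbf F}\}$ and $I$ admissible. The *window* of position $i$ in $\omega$ is the segment
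$$W^\tau_\omega(i)=\begin{cases}\{j>i: t_j-t_i\in I\}&\text{if }\triangledown=\mathbf F,\\ \{j<i: t_i-t_j\in I\}&\text{if }\triangledown=\overleftarrow{\mathbf F}.\end{cases}$$
A *probe* is a pair $(\tau,T)$, where $T$ is a set of positions, called *targets*. Its *outcome* on $\omega$ is
$$\mathrm{out}_\omega(\tau,T)=\{i: W^\tau_\omega(i)\cap T\neq\emptyset\}.$$

If $\psi$ holds exactly on $T$, then $\triangledown_I\psi$ holds exactly on this outcome. In the next lemma the targets are chosen adaptively, but the types depend only on the formula.

**Lemma 1 (Probe Decomposition).** *For every MITPPL formula $\varphi$ of weight $k$ there are types $\tau_1,\dots,\tau_K$, with $K\le2k$, that have the following property. Let $C$ be a set of traces with a common untimed projection, and let $\alpha$ assign a set of positions to every probe. Then there are $T_1,\dots,T_K$ such that $\varphi$ has the same truth value on all $\omega\in C$ satisfying*
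$$\mathrm{out}_\omega(\tau_r,T_r)=\alpha(\tau_r,T_r)\qquad\text{for all } r\le K.$$
*If all intervals in $\varphi$ are one-sided, then $K=k$ and all the types have one-sided intervals. If $\alpha=\mathrm{out}_{\omega_0}$ for some $\omega_0\in C$, the probes are computable from $\varphi$ and $\omega_0$ in polynomial time.*

*Proof.* We process the timed subformulae from the inside out. Let $C'$ be the set of traces in $C$ that agree with $\alpha$ on the probes chosen so far. The invariant is that each processed subformula holds at the same positions in all traces of $C'$. If $C'$ becomes empty, the remaining targets are chosen arbitrarily.

The arguments of the next timed subformula are built from propositions and processed subformulae by untimed operators. So they too hold at the same positions throughout $C'$. By symmetry we treat only future modalities. We use the following observation: if $J$ is one-sided and $j$ is the first element of $T$ after $i$, then
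$$t_j-t_i\in J\iff i\in\mathrm{out}_\omega((\mathbf F,J),T).\tag{1}$$

*Until.* Consider $\psi_1\mathbf U_I\psi_2$, where $\psi_1$ holds on $A$ and $\psi_2$ on $B$. Call $j>i$ a *witness* for $i$ if $j\in B$ and all positions strictly between $i$ and $j$ are in $A$. Let $f(i)$ be the last witness for $i$, if there is one. Let $L$ be the set of non-negative reals below every element of $I$. The subformula holds at $i$ if and only if

- (a) some $j\in B$ with $j>i$ has $t_j-t_i\in I$, and
- (b) $f(i)$ is defined and $t_{f(i)}-t_i\notin L$.

Necessity is clear. For sufficiency, take $j$ as in (a). If $j\le f(i)$, then $j$ is a witness. Otherwise $t_{f(i)}-t_i\le t_j-t_i$, and (b) gives $t_{f(i)}-t_i\in I$.

The probe $((\mathbf F,I),B)$ determines (a). If $I$ is one-sided, then $L$ is empty and (b) needs no probe. Otherwise $L$ is a one-sided interval, and we let $T$ be the image of $f$. Suppose that $i<f(i')<f(i)$ for some $i'$. Then all positions strictly between $i'$ and $f(i)$ lie in $A$, so $f(i)$ is a witness for $i'$, contradicting the maximality of $f(i')$. Hence $f(i)$ is the first element of $T$ after $i$. By (1), the probe $((\mathbf F,L),T)$ determines (b).

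*Pnueli.* Consider $\mathbf{Pn}_J(\psi_1,\dots,\psi_m)$. Let $\nu_r(i)$ be the first position after $i$ at which $\psi_r$ holds, and let $f=\nu_m\circ\dots\circ\nu_1$. These are monotone partial functions. The subformula holds at $i$ if and only if $f(i)$ is defined and $t_{f(i)}-t_i\in J$.

We claim that at most $m$ values of $f$ lie in $(i,f(i)]$. By monotonicity, each such value is $f(i')$ for some $i'\le i$. Put $j_0=i'$ and $j_r=\nu_r(j_{r-1})$, and take the least $r$ with $j_r>i$. Since $j_{r-1}\le i<j_r$, we have $j_r=\nu_r(i)$. So $f(i')=\nu_m\circ\dots\circ\nu_r(i)$ is determined by $r\in[m]$, which proves the claim.

Number the values of $f$ in increasing order, and split them into $m$ sets according to their number modulo $m$. By the claim, $f(i)$ is the first element of its own set after $i$. By (1), the $m$ probes of type $(\mathbf F,J)$ with these target sets determine the subformula.

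In both cases the invariant is preserved. At the end it implies that $\varphi$ is constant on $C'$. When $\alpha=\mathrm{out}_{\omega_0}$, the trace $\omega_0$ stays in $C'$, and all targets are obtained by evaluating the subformulae on $\omega_0$. ∎

### A. Phase 1: Candidate Types

Let $\Delta$ be the set of all differences $t_j-t_i$, with $i<j$, within traces of the sample. A type is a *candidate* if both endpoints of its interval lie within distance $1$ of $\Delta$. There are $O(N^2\ell^4)$ candidates.

**Lemma 2 (Candidates Suffice).** *On the traces of the sample, every type either has only empty windows or has the same windows as some candidate.*

*Proof.* Let $I$ be its interval. If $I\cap\Delta=\emptyset$, all windows are empty. Otherwise let $\delta$ and $\delta'$ be the least and greatest elements of $I\cap\Delta$, and put $I'=I\cap[\lceil\delta\rceil-1,\lfloor\delta'\rfloor+1]$. Then $I'\cap\Delta=I\cap\Delta$, and the endpoints of $I'$ are within distance $1$ of $\delta$ and $\delta'$ respectively. We intersected $I$ with a neighbourhood of $\delta$, so $I'$ is a single point only if $I$ is. Thus $I'$ is admissible. ∎

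### B. Phase 2: Target Selection

Let $C$ be a set of sample traces with a common untimed projection of length $n$. Call $C$ *mixed* if both $C^+=C\cap\Omega^+$ and $C^-=C\cap\Omega^-$ are non-empty. On a mixed $C$, let $\Pr$ be the distribution that gives mass $1/(2|C^+|)$ to each positive trace and $1/(2|C^-|)$ to each negative trace.

**Definition 3 (Deviation).** The *majority outcome* of a probe $\pi$ is
$$\mathrm{maj}_C(\pi)=\{i:\Pr[i\in\mathrm{out}_\omega(\pi)]>1/2\}.$$
A trace $\omega$ *deviates* on $\pi$ if $\mathrm{out}_\omega(\pi)\ne\mathrm{maj}_C(\pi)$. We write $\mathrm{dev}_C(\pi)$ for the probability of this event.

The majority is taken position by position, so it need not be the outcome on any trace.

**Lemma 3 (Deviation Separates Pairs).** *At least $\frac12\,\mathrm{dev}_C(\pi)\,|C^+||C^-|$ pairs in $C^+\times C^-$ have different outcomes on $\pi$.*

*Proof.* Partition $C$ into blocks by outcome, and let $B_\omega$ be the block of $\omega$. Suppose block $B$ contains a fraction $p_B$ of $C^+$ and a fraction $q_B$ of $C^-$. Then $p_Bq_B\le((p_B+q_B)/2)^2=\Pr[B]^2$. The fraction of pairs with different outcomes is therefore
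$$1-\sum_Bp_Bq_B\ \ge\ 1-\sum_B\Pr[B]^2=\sum_{\omega\in C}\Pr[\omega]\,(1-\Pr[B_\omega]).$$
A deviating trace disagrees with the majority at some position, so its block has mass at most $1/2$. ∎

**Lemma 4 (Target Selection).** *Given a mixed $C$ and a type $\tau$, one can compute in deterministic polynomial time a set $T_{\tau,C}\subseteq[n]$ such that*
$$\mathrm{dev}_C(\tau,T_{\tau,C})\ \ge\ \tfrac1{13}\max_{T\subseteq[n]}\mathrm{dev}_C(\tau,T).$$

*Proof.* We drop $\tau$ and $C$ from the notation and put $h_i(T)=\Pr[W_\omega(i)\cap T\ne\emptyset]$. If $h_i(T)\in[1/4,3/4]$ for some position $i$ and some segment $T$, then $\mathrm{dev}(T)\ge1/4$, and we return $T$. So assume that
$$h_i(T)\notin[1/4,3/4]\quad\text{for all positions } i\text{ and segments }T.\tag{2}$$

*Step 1: majority windows.* Define $W^*(i)=\{j: h_i(\{j\})>3/4\}$. These sets have three properties.

(i) *Each $W^*(i)$ is a segment.* Let $j<j'<j''$ with $j,j''\in W^*(i)$. With probability above $1/2$, the window $W_\omega(i)$ contains both $j$ and $j''$, and hence $j'$. By (2), $j'\in W^*(i)$.

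(ii) *For every $T\subseteq[n]$, we have $\mathrm{maj}(T)=\{i: W^*(i)\cap T\ne\emptyset\}$.* If $T$ meets $W^*(i)$, then $h_i(T)>3/4$. For the converse, every segment disjoint from $W^*(i)$ has $h_i<1/4$, by induction on its length. Indeed, by (2) one more position adds less than $1/4$, which leaves the value below $1/2$ and hence, by (2) again, below $1/4$. The complement of $W^*(i)$ is a union of at most two segments. So any $T$ that misses $W^*(i)$ has $h_i(T)<1/2$.

(iii) *If $i<i'$, $j<j'$, $j\in W^*(i')$ and $j'\in W^*(i)$, then $j\in W^*(i)$ and $j'\in W^*(i')$.* We first check this for the windows of a single trace. For future windows the hypotheses give $i<i'<j<j'$. Both $t_j-t_i$ and $t_{j'}-t_{i'}$ lie between $t_j-t_{i'}$ and $t_{j'}-t_i$, which belong to $I$. Past windows are symmetric. Now, if the hypotheses hold for $W^*$, they hold for $W_\omega$ with probability above $1/2$. So do the conclusions, and (2) transfers them to $W^*$.

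By (ii), $\omega$ deviates on $T$ if and only if, for some $i$, the set $T$ meets exactly one of $W_\omega(i)$ and $W^*(i)$. We distinguish three kinds of traces:

- $\omega\in E_1$ if, for some $i$, exactly one of $W_\omega(i)$ and $W^*(i)$ is empty;
- $\omega\in E_2$ if, for some $i$, these two sets are non-empty and disjoint;
- $\omega$ is *near* if it is in neither $E_1$ nor $E_2$.

The set $T_1=[n]$ satisfies $\mathrm{dev}(T_1)\ge\Pr[E_1]$.

*Step 2: disjoint windows.* Let $Z\subseteq[n]$ be an inclusion-minimal set that meets every non-empty $W^*(i)$. We claim that each $W^*(i)$ contains at most two elements of $Z$. Suppose it contains $z<z'<z''$. By minimality, $W^*(i')\cap Z=\{z'\}$ for some $i'$, and $i'\ne i$. Then (iii) gives $z''\in W^*(i')$ if $i<i'$, and $z\in W^*(i')$ if $i'<i$. Both are contradictions.

For each $\omega\in E_2$, fix a position $i$ at which the two windows are non-empty and disjoint. We attach to $\omega$ a requirement on a set $T\subseteq Z$.

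- If $W_\omega(i)\cap Z=\emptyset$, choose $z\in W^*(i)\cap Z$ and require $z\in T$.
- Otherwise, choose $z\in W_\omega(i)\cap Z$ and require $z\in T$ and $T\cap W^*(i)=\emptyset$.

The requirement forces $\omega$ to deviate on $T$, and it prescribes the membership of at most three distinct elements of $Z$. A uniformly random subset of $Z$ therefore meets it with probability at least $1/8$. The method of conditional expectations yields, in polynomial time, a set $T_2\subseteq Z$ with $\mathrm{dev}(T_2)\ge\Pr[E_2]/8$.

*Step 3: near traces.* A *gap* is an open real interval $(s,s')$ with integers $0\le s<s'\le n+1$. It *catches* $\omega$ if, for some $i$, one of $W_\omega(i)$ and $W^*(i)$ is contained in the gap and the other contains $s$ or $s'$. For a family $\mathcal G$ of gaps, let $g(\mathcal G)$ be the probability that some member catches $\omega$. This is a weighted coverage function, so it is monotone and submodular.

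Let $\mathcal G$ be the pairwise disjoint family returned by Fact A, and let $T_3$ be the set of its endpoints that lie in $[n]$. No gap of $\mathcal G$ contains an element of $T_3$. Hence every trace caught by $\mathcal G$ deviates on $T_3$, and $\mathrm{dev}(T_3)\ge g(\mathcal G)$.

Now take any $T\subseteq[n]$, and let $\mathcal G_T$ consist of the gaps between consecutive elements of $T\cup\{0,n+1\}$. Suppose that a near trace $\omega$ deviates on $T$ at position $i$. One of $W_\omega(i)$ and $W^*(i)$ meets $T$. As $\omega$ is near, both are then non-empty and they intersect. The one that misses $T$ lies in a gap of $\mathcal G_T$. The other is a segment with a position inside this gap and a position outside it, so it contains an endpoint of the gap. Thus $\mathcal G_T$ catches $\omega$. Since $g(\mathcal G_T)\le4g(\mathcal G)$, we obtain
$$\mathrm{dev}(T)\le\Pr[E_1]+\Pr[E_2]+g(\mathcal G_T)\le\mathrm{dev}(T_1)+8\,\mathrm{dev}(T_2)+4\,\mathrm{dev}(T_3).$$
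We return whichever of $T_1,T_2,T_3$ has the largest deviation. ∎

### C. Phase 3: Layered Feature Injection

As in [1], each feature becomes a proposition that later features may use. Two sample traces are in the same *class* if their untimed projections agree over the current propositions. A pair in $\Omega^+\times\Omega^-$ is *unresolved* if its two traces are in the same class.

Let $C$ be a class whose traces have length $n$, and let $\lambda_i$ be the conjunction of current literals that describes their $i$th letter. Put
$$\chi_C=\bigwedge_{i=1}^n\mathbf X^{i-1}\lambda_i\ \wedge\ \mathbf X^{n-1}\neg\mathbf X\mathbf{true},\qquad \mathrm{at}_{C,j}=\mathbf Y^{j-1}(\neg\mathbf Y\mathbf{true}\wedge\chi_C).$$
On the sample, $\mathrm{at}_{C,j}$ holds exactly at position $j$ of the traces in $C$. One modality can therefore use different targets in different classes.

**Algorithm 1.** While some class is mixed, do the following.

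1. Compute $T_{\tau,C}$ by Lemma 4, for every candidate $\tau$ and every mixed class $C$.
2. Let $\mathrm{gain}(\tau)$ be the number of unresolved pairs that have different outcomes on $(\tau,T_{\tau,C})$, where $C$ is the class of the pair. If no candidate has positive gain, report that the sample is inseparable and stop.
3. Take $\tau=(\triangledown,I)$ of maximum gain, and inject the feature
$$\triangledown_I\bigvee_{C\text{ mixed}}\ \bigvee_{j\in T_{\tau,C}}\mathrm{at}_{C,j}.$$

When no class is mixed, return the disjunction of $\chi_C$ over the classes $C\subseteq\Omega^+$.

The final disjunction may be replaced by the output of any LTL learner on the enriched traces, since this introduces no further timed subformula.

## V. Theoretical Analysis

We first show that Algorithm 1 is sound and efficient. We then bound its number of rounds in terms of $\mathrm{opt}$, and show that this bound is optimal up to a constant.

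**Lemma 5 (Termination and Soundness).** *Algorithm 1 runs in polynomial time and injects at most $N-1$ features. If it returns a formula after injecting $R$ features, this formula separates the sample and has weight at most $R$.*

*Proof.* On a trace $\omega$ in a mixed class $C$, the new feature holds exactly on $\mathrm{out}_\omega(\tau,T_{\tau,C})$. It therefore resolves $\mathrm{gain}(\tau)>0$ pairs and splits a class. This can happen at most $N-1$ times.

Each round makes polynomially many calls to Lemma 4. It adds one timed subformula and polynomially many untimed ones, since earlier features are shared rather than copied. At the end no class is mixed, so the returned formula holds exactly on the positive traces of the sample. ∎

**Lemma 6 (Progress).** *Suppose that an MITPPL formula of weight $k$ separates the sample, and that $\Phi>0$ pairs are unresolved at the start of a round. Then $k\ge1$, and some candidate has gain at least $\Phi/(104k)$.*

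*Proof.* Let $\tau_1,\dots,\tau_K$, with $K\le2k$, be the types that Lemma 1 provides for this formula. Fix a mixed class $C$ and apply the lemma with $\alpha=\mathrm{maj}_C$, obtaining targets $T_1,\dots,T_K$. The traces that deviate on none of these probes are all positive or all negative, so they have mass at most $1/2$. Hence
$$\sum_{r=1}^K\mathrm{dev}_C(\tau_r,T_r)\ge\tfrac12 .$$
In particular $k\ge1$. By Lemma 2, we may discard the types that have only empty windows and assume that the others are candidates. This replacement does not depend on $C$.

By Lemmas 3 and 4, the class $C$ contributes at least $\frac1{26}\,\mathrm{dev}_C(\tau_r,T_r)\,|C^+||C^-|$ to $\mathrm{gain}(\tau_r)$. So it contributes at least $|C^+||C^-|/52$ to $\sum_r\mathrm{gain}(\tau_r)$. The types are the same for all classes, and summing over the classes gives $\sum_r\mathrm{gain}(\tau_r)\ge\Phi/52$. This sum has at most $2k$ terms. ∎

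**Theorem 7 (Quantitative Completeness).** *Given a sample of $N$ finite traces with rational delays, Algorithm 1 decides in deterministic polynomial time whether the sample is separable in MITPPL. If it is, the algorithm returns a separating formula of MITL with past, with shared subformulae, of weight at most*
$$\min\{N-1,\ 208\cdot\mathrm{opt}\cdot\ln N\}.$$

*Proof.* By Lemma 5 the algorithm terminates in polynomial time, and any formula it returns separates the sample. By Lemma 6 it never rejects a separable sample.

Let $k=\mathrm{opt}$, and let $R$ be the number of features injected. If $R=0$, there is nothing more to prove. Otherwise $k\ge1$. At most $N^2/4$ pairs are unresolved initially, and at least one is unresolved before the last round. Lemma 6 gives
$$1\le\frac{N^2}{4}\Bigl(1-\frac1{104k}\Bigr)^{R-1}\le\frac{N^2}4\,e^{-(R-1)/(104k)} .$$
Thus $R\le1+208k\ln N-104k\ln4\le208k\ln N$. Lemma 5 also gives $R\le N-1$. ∎

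*Remark 2 (Reflexive Modalities).* If the output may use only the reflexive modalities and $\mathbf X_I$ of [1], Theorem 7 holds with the weight bound doubled. In this remark, read all modalities reflexively. For a class with traces of length $n$, replace $\mathrm{at}_{C,j}$ by
$$\mathbf X^{n-j}\neg\mathbf X\mathbf{true}\ \wedge\ \overleftarrow{\mathbf F}\chi_C\ \wedge\ \neg\overleftarrow{\mathbf F}\mathbf X^n\mathbf{true}.$$
A feature with $0\notin I$ needs no other change. If $0\in I$, let $\psi_0$ and $\psi_1$ define the even-numbered and the odd-numbered targets in each class, and use $(\neg\psi_0\wedge\triangledown_I\psi_0)\vee(\neg\psi_1\wedge\triangledown_I\psi_1)$.

The logarithm in Theorem 7 is needed even when a single timed subformula suffices.

**Theorem 8 (Hardness).** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a separating MITPPL formula of weight at most $1+\frac13\ln N$ on every sample with $\mathrm{opt}\le1$. This holds even with one positive trace and no propositions.*

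*Proof.* Let $A_1,\dots,A_m$ be a set cover instance with union $[n]$. For each $\kappa\in[m]$ we build a sample, writing $\eta=1/(\kappa m)$.

Every trace has length $\ell=2\kappa m$ and consists of $\kappa$ consecutive blocks. Block $b$ has positions
$$x_{b,1}<\dots<x_{b,m}<y_{b,1}<\dots<y_{b,m}.$$
In the positive trace $\omega_0$, position $x_{b,h}$ has timestamp $3b+((b-1)m+h-1)\eta$, and $y_{b,h}$ comes exactly one time unit later. For $e\in[n]$, the negative trace $\omega_e$ postpones $y_{b,h}$ by $\eta/2$, for all $b$ and all $h$ with $e\in A_h$. Thus $N\le n+1$.

Call $x_{b,h}$ and $y_{b,h}$ *partners*. Partners are at distance $1$ or $1+\eta/2$. For any other two positions, the distance in $\omega_0$ is at least $\eta$ away from every integer, and it changes by at most $\eta/2$ in $\omega_e$. Windows in $\omega_0$ and $\omega_e$ can therefore differ only in whether they contain the partner.

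*A cover gives a formula of weight one.* Suppose $A_{h_1},\dots,A_{h_\kappa}$ cover $[n]$. The untimed formula $\psi=\bigvee_b\mathbf X^{\ell-y_{b,h_b}}\neg\mathbf X\mathbf{true}$ holds exactly at the positions $y_{b,h_b}$. The formula
$$\bigwedge_{b=1}^\kappa\mathbf X^{x_{b,h_b}-1}\,\mathbf F_{[0,1]}\psi$$
has weight $1$ and holds on $\omega_0$. Its $b$th conjunct fails on $\omega_e$ whenever $e\in A_{h_b}$.

*A separating formula of weight $k$ gives a cover of size at most $2k\kappa$.* Suppose that a probe $((\mathbf F,I),T)$ has different outcomes on $\omega_0$ and $\omega_e$. Then $I$ contains exactly one of $1$ and $1+\eta/2$. Moreover, for some $b$ and some $h$ with $e\in A_h$, the position $y_{b,h}$ is the only target in the larger of the two windows of $x_{b,h}$. Since $I\ne[1,1]$, there are two cases.

- If $1\in I$, then $(0,1]\subseteq I$. So $y_{b,h}$ is the first target among $y_{b,1},\dots,y_{b,m}$.
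- If $1\notin I$, then $(1,2)\subseteq I$. So $y_{b,h}$ is the last target among them.

For a past probe, the same argument makes $x_{b,h}$ the last or the first target, respectively, among $x_{b,1},\dots,x_{b,m}$. In all cases $h$ is determined by the probe and by $b$. From each probe we can thus read off at most $\kappa$ sets, which together contain every $e$ for which the outcomes on $\omega_0$ and $\omega_e$ differ.

Apply Lemma 1 with $\alpha=\mathrm{out}_{\omega_0}$. Every $\omega_e$ must differ from $\omega_0$ on one of the at most $2k$ probes. This yields a cover of size at most $2k\kappa$ in polynomial time.

*Conclusion.* Run the supposed algorithm for every $\kappa\in[m]$, stopping it at its time bound. Extract a cover from each separating output and keep the smallest. If $\kappa^*$ is the minimum size of a cover, the result has size at most $2\kappa^*(1+\frac13\ln(n+1))$. This is at most $0.7\,\kappa^*\ln n$ for large $n$. Instances with bounded $n$ can be solved exactly, so Fact B gives $\mathrm P=\mathrm{NP}$. ∎

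*Remark 3 (Why Arity Is Charged).* Take $\kappa=1$, $n=m\ge2$ and $A_h=\{h\}$ in this construction. Requiring the single $m$-ary formula $\mathbf{Pn}_{[0,1]}(\mathbf{true},\dots,\mathbf{true})$ at positions $1,\dots,m$ separates the sample. By the proof, every Pnueli-free separator has at least $m/2$ timed subformulae. So if Pnueli modalities had unit cost, no Pnueli-free learner could guarantee a ratio below $(N-1)/2$.

Next we justify the claim made in Section II. It applies to every formula that the framework of [1] produces without templates, whichever LTL learner is used.

**Proposition 9 (One-Sided Intervals).** *The sample of Section II has $\mathrm{opt}=1$, but every separating MITPPL formula whose intervals are all one-sided has weight at least $N-1$.*

*Proof.* Section II gives a separator of weight $1$, and no untimed formula separates the sample.

In $\omega_0$, the distance between two positions is at least $1/(m+1)$ away from every integer, unless the positions are $i$ and $m+i$ for some $i$. So $(e,m+e)$ is the only pair whose distance compares differently with some integer in $\omega_0$ and in $\omega_e$.

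By (1), a one-sided future probe distinguishes $\omega_e$ from $\omega_0$ only if $m+e$ is the first target after $e$. This cannot hold for two indices $e<e'\le m$, because $e'<m+e<m+e'$. Symmetrically, a one-sided past probe distinguishes at most one $\omega_e$ from $\omega_0$. By Lemma 1 with $\alpha=\mathrm{out}_{\omega_0}$, the weight is at least $m=N-1$. ∎

Finally, completeness alone can be obtained much more cheaply than in [1], and in a smaller logic. We count comparisons and taking integer parts among the arithmetic operations.

**Proposition 10 (Fast Completeness).** *With $O(N^2+N\ell(\log\ell+|\mathsf{AP}|))$ arithmetic operations, one can decide whether a sample is separable and, if it is, construct a separator without past or Pnueli modalities. The separator has weight at most $N-1$ and a syntax tree with $O(N\ell)$ nodes.*

*Proof.* Write $\omega\approx\omega'$ if the two traces have the same untimed projection and each difference $t_j-t_i$ compares in the same way with each integer in both. By structural induction, equivalent traces satisfy the same formulae. Inequivalent traces are distinguished by a *test* of one of the forms
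$$\mathbf X^{i}\mathbf{true},\qquad \mathbf X^{i-1}p,\qquad \mathbf X^{i-1}\mathbf F_J\mathbf X^{n-j}\neg\mathbf X\mathbf{true},$$
with $J$ one-sided. On traces of length $n$, and for $i<j$, the last test states that $t_j-t_i\in J$.

A test can be found, or equivalence confirmed, with $O(\ell(1+\log\ell+|\mathsf{AP}|))$ operations. First compare lengths and letters. Then shift both traces so that $t_1=0$. If some $\lfloor t_j\rfloor$ differs, the pair $(1,j)$ gives a test. Otherwise sort the positions by their fractional parts in $\omega$. If two neighbours in this order compare differently in $\omega'$, they give a test whose constant is the difference of their integer parts. If none do, the fractional parts are ordered alike, and $\omega\approx\omega'$.

Now insert the traces one at a time into a decision tree of tests that stores one trace at each leaf. Once the timestamps are tabulated, a test is evaluated in constant time, so a new trace reaches a leaf in $O(N)$ steps. If it is equivalent to the stored trace, discard it when their labels agree, and report inseparability when they differ. Otherwise split the leaf by a distinguishing test. The final tree has at most $N-1$ tests, each of size $O(\ell)$. Translate each leaf into its label, and a node with test $\theta$ into $(\theta\wedge\varphi_1)\vee(\neg\theta\wedge\varphi_0)$, where $\varphi_1$ and $\varphi_0$ translate its subtrees. ∎

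On traces whose first delay is $0$, the classes of $\approx$ correspond to simple elementary languages, which timed automata cannot split [5], [6]. On such traces, both of our learners therefore succeed whenever a timed automaton separates the sample, as in [1, Corollary 11]. Some convention on the first delay is needed, since automata can observe it and formulae cannot.

## VI. Related Work

### A. Learning Temporal Specifications

**Timed formalisms.** The closest work is [1], from which we take the reduction to untimed learning, the layering of features, and the greedy resolution of pairs of traces. Raha et al. [7] and Wang et al. [8] use SMT solvers to find minimal metric temporal formulae and timed regular expressions, respectively, within their chosen classes.

**Untimed formalisms.** Fijalkow and Lagarde [9] note that LTL separators of size $O(N\ell)$ exist. Proposition 10 is a timed counterpart, obtained with the region equivalence of [5]. Minimising the size of an LTL separator is NP-hard in many settings [9], [10]. Corazza et al. [11] give a general reduction from size-bounded passive learning to SAT.

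### B. Decision Trees and Decompositions of Modalities

**Decision trees.** Counting unresolved pairs is an established route to logarithmic approximations for decision trees whose tests are listed explicitly; see Cicalese, Laber and Saettler [12]. Answering the queries of an optimal strategy by majority vote, as in Lemma 6, is an idea from query learning; see Hegedűs [13].

**Decompositions.** Splitting a constrained until into simpler modalities is standard in the study of MITL [2]. Our use of $m$ probes for an $m$-ary Pnueli modality parallels its translation into $m$ one-clock automata in [14].

**Comparison to our approach.** In our setting the tests are exponentially many, and all classes must share one interval in each round. Lemma 4 deals with the first difficulty, and the fixed list of types in Lemma 1 with the second. We know of no earlier polynomial-time learner with a logarithmic guarantee against arbitrarily nested MITL formulae.

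## VII. Conclusion and Future Work

We strengthened the completeness theorem of [1] to an approximation guarantee. A Pnueli-free separator whose weight is within $O(\log N)$ of the MITPPL optimum can be computed in polynomial time, and this order is the best possible unless $\mathrm P=\mathrm{NP}$.

The guarantee concerns weight only. We make no claim that the total size is near-optimal, or about accuracy on unseen traces. We have not optimised the constant $208$ or implemented Algorithm 1. Our learner also uses past operators to choose targets separately in each class, and it remains open whether the same ratio can be achieved when both the output and the optimum are restricted to future modalities.
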